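\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Independent-Noise Threshold of Two-Point Zeroth-Order\\ Stochastic Convex Optimization, up to Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much independent evaluation noise is compatible with the optimal rate $LD\sqrt{d/T}$ of two-point stochastic optimization. The components are convex and $L$-Lipschitz on $\R^d$, and the domain is a Euclidean ball of diameter $D$. Each of $T$ oracle calls evaluates one component at two arbitrary points, with independent $\sigma$-sub-Gaussian errors. For $T\ge d\ge16$ and constant success probability, we show that the threshold is $\sigma_\star=LD/\min\{d,\sqrt T\}$, up to logarithmic factors. Above it, every algorithm loses a factor of order at least $\sqrt{\sigma/\sigma_\star}$, until the error reaches the trivial order $LD$. For $T\le d^2$, the method POEM of Ren and Luo, with initial movement $D$, therefore has the best possible noise tolerance up to a constant. For larger $T$, a Newton-type method with known parameters tolerates noise $LD/d$ at a polylogarithmic cost in the rate.
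\end{abstract}

\section{Introduction}

We are concerned with the problem
\begin{align}\label{prob}
\min_{x\in\X} f(x)\triangleq\E_{\xi}[F(x;\xi)],
\end{align}
in which $\X\subseteq\R^d$ is convex with diameter $D$ and every component $F(\cdot;\xi)$ is convex and $L$-Lipschitz. If one component can be evaluated exactly at two points, then the optimal error after $T\ge d$ oracle calls is of order
\[
\epsilon_T\triangleq LD\sqrt{d/T},
\]
and finite differences attain it \cite{duchi,shamir17}. Ren and Luo \cite{ren} obtained this rate, up to logarithms, with a parameter-free method called POEM. One of their concerns is numerical stability. A finite difference divides evaluation errors by the smoothing parameter, and they present the comparatively large smoothing parameter of POEM as an advantage. Their analysis assumes exact evaluations. It does not say how much error POEM tolerates, or how much more another method could tolerate.

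We study these questions for independent centered errors of size $\sigma$, such as measurement noise. The oracle then has two kinds of randomness. The sample $\xi$ is shared by the two evaluations, so its effect shrinks with the distance between the points. The evaluation errors do not shrink. Akhavan et al.\ \cite{akhavan} analyzed finite differences with non-canceling errors, which add a term of order $T^{-1/4}$. Hu et al.\ \cite{hu} proved lower bounds for methods that see only a biased gradient estimate, but these do not constrain general algorithms. Adversarial errors lead to different thresholds \cite{risteski,loginov}, and we do not consider them.

The closest work concerns one-point feedback, where no randomness is shared. Lattimore and Gy\"orgy \cite{lg} gave a Newton-type method for a fixed Lipschitz function, with error $\tilde O(\epsilon_T+d^{3/2}\sigma/\sqrt T)$ once $T\ge d^3$; see also \cite{bel,fokkema}. For unit noise, Rajaraman and Han \cite{rh} raised the query lower bound from $\Omega(d^2/\epsilon^2)$ \cite{shamir13} to $\Omega(\min\{d^{5/2}/\epsilon^2,d^2/\epsilon^4\})$ by hiding the minimizer on the graph of an unknown linear map. Their construction was extended in \cite{nguyen,obozov}. Rescaled to noise level $\sigma$, their bound on the error is of order at most $d^{5/4}\sigma/\sqrt T$. It therefore adds nothing to $\epsilon_T$ while $\sigma\le LD/d^{3/4}$. Obozov et al.\ \cite{obozov} list noise that interpolates between one-point and two-point feedback as an open direction.

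In this paper, we show that the two kinds of randomness reinforce each other. Our main result is the lower bound
\begin{align}\label{headline}
\Omega\Big(\min\Big\{LD,\ \epsilon_T\sqrt{1+\sigma/\sigma_\star}\Big\}\Big),
\qquad\text{where}\quad \sigma_\star\triangleq\frac{LD}{\min\{d,\sqrt T\}}.
\end{align}
It holds on a ball in dimension $d\ge16$, with Gaussian errors and constant probability, even for algorithms that know all parameters. For $T\ge d^2$ it contains the cross term $d\sqrt{\sigma LD/T}$, which appears in neither of the earlier lower bounds. We also show that $\sigma_\star$ is the right threshold, up to logarithms. POEM with initial movement $D$ reaches it for $T\le d^2$. For larger $T$ we reach it by adapting the method of \cite{lg} to random components, with an analysis that has no lower-order term. This method needs $L$, $D$, $\sigma$ and $T$. Table~\ref{tab} summarizes the results.

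\begin{table}[t]
\centering
\caption{Errors at constant success probability on a ball, for $T\ge d\ge16$. All entries are capped at order $LD$. The last column is the order of $\sigma$ at which the noise term reaches $\epsilon_T$.}\label{tab}
\begin{tabular}{lcc}
\toprule
Result & Error & Critical $\sigma$\\
\midrule
POEM \cite{ren} with $r_\epsilon=D$ (Proposition~\ref{prop:sphere}) & $O(\epsilon_T+\sqrt d\,\sigma)$ & $LD/\sqrt T$\\
Tuned smoothing (Proposition~\ref{prop:sphere}; cf.\ \cite{akhavan}) & $O(\epsilon_T+\sqrt{d\sigma LD}/T^{1/4})$ & $LD/\sqrt T$\\
Algorithm~\ref{alg} (Theorem~\ref{thm:upper}) & $\tilde O(\epsilon_T+d^{3/2}\sigma/\sqrt T)$ & $LD/d$\\
\midrule
Earlier lower bounds \cite{duchi,rh} & order at most $\epsilon_T+d^{5/4}\sigma/\sqrt T$ & at least $LD/d^{3/4}$\\
Lower bound (Theorem~\ref{thm:lower}) & $\Omega(\epsilon_T\sqrt{1+\sigma/\sigma_\star})$ & $LD/\min\{d,\sqrt T\}$\\
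\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

This section fixes the oracle model and records what ordinary finite differences achieve in it.

\subsection{Notation and Assumptions}

The symbol $\norm\cdot$ stands for the Euclidean norm of a vector and the operator norm of a matrix. We write $\norm\cdot_F$ for the Frobenius norm, $\norm{x}_J^2=x^\top Jx$, and $\Pi_\X$ for the projection onto $\X$. The letters $c$ and $C$ denote positive numerical constants that may change from line to line.

\begin{assumption}\label{a:domain}
The set $\X$ is closed and convex. Problem (\ref{prob}) has a solution $x_\star$ within distance $D$ of a known point $x_0\in\X$.
\end{assumption}

\begin{assumption}\label{a:lip}
Every component $F(\cdot;\xi)$ is convex and $L$-Lipschitz on $\R^d$, and $\E|F(x_0;\xi)|<\infty$.
\end{assumption}

\begin{assumption}\label{a:oracle}
A call at $x,x'\in\R^d$ draws a fresh sample $\xi$ and returns $F(x;\xi)+e$ and $F(x';\xi)+e'$. Given the past, the two points and $\xi$, the errors $e$ and $e'$ are independent, and each satisfies $\E\exp(te)\le\exp(\sigma^2t^2/2)$ for all $t\in\R$.
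\end{assumption}

The case $\sigma=0$ is the oracle of \cite{ren}, which also accepts queries outside $\X$.

\begin{definition}
Let $\X$ be a Euclidean ball of diameter $D$. The minimax error $\Err(T,\sigma)$ is the infimum of all $\epsilon$ with the following property. Some randomized algorithm, which knows $d,T,L,D,\sigma$ and makes $T$ calls, returns $\hat x\in\X$ with $\PP(f(\hat x)-f(x_\star)\le\epsilon)\ge2/3$ on every instance satisfying Assumptions \ref{a:lip} and~\ref{a:oracle}.
\end{definition}

\subsection{Randomized Smoothing}

Let $f_\mu(x)$ be the average of $f$ over the ball of radius $\mu$ around $x$. For a uniformly random unit vector $v$, the noisy central difference is
\[
g=\frac{d}{2\mu}\big(F(x+\mu v;\xi)+e-F(x-\mu v;\xi)-e'\big)v.
\]

\begin{lemma}[{\cite[Lemmas 8 and 10]{shamir17}}]\label{lem:shamir}
Under Assumption \ref{a:lip}, the function $f_\mu$ is convex and $|f_\mu-f|\le L\mu$. If $e=e'=0$, then $\E g=\nabla f_\mu(x)$ and $\E\norm g^2\le CL^2d$.
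\end{lemma}

Suppose that $\X$ has diameter $D$. Consider the iteration $x_{t+1}=\Pi_\X(x_t-Dg_t/\sqrt{G_t})$, where $g_t$ is the central difference at $x_t$ with parameter $\mu_t$ and $G_t=\sum_{k\le t}\norm{g_k}^2$. Its output is $\bar x=T^{-1}\sum_{t<T}x_t$. For $\mu_t=D\sqrt{d/(t+1)}$, this is exactly POEM with initial movement $r_\epsilon=D$. The following estimates are standard, and Appendix~\ref{app:basic} gives their proof.

\begin{proposition}\label{prop:sphere}
Under Assumptions \ref{a:lip} and \ref{a:oracle}, POEM with $r_\epsilon=D$ has expected error $O(\epsilon_T+\sqrt d\,\sigma)$. For $\sigma>0$, the choice $\mu_t=\sqrt{d\sigma D/L}\,T^{-1/4}$ gives expected error $O(\epsilon_T+\sqrt{d\sigma LD}\,T^{-1/4})$.
\end{proposition}

\section{Noise-Tolerant Stochastic Zeroth-Order Optimization}\label{sec:alg}

Both bounds in Proposition~\ref{prop:sphere} are of order $\epsilon_T$ only when $\sigma=O(LD/\sqrt T)$. The reason is that spherical smoothing must shrink in all directions to remove its bias. Following Lattimore and Gy\"orgy \cite{lg}, we instead smooth with a Gaussian whose covariance shrinks where $f$ is curved.

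We first remove the constraint by adding the known penalty $L\operatorname{dist}(\cdot,\X)$ to every component. Since $f(\Pi_\X(x))\le f(x)+L\operatorname{dist}(x,\X)$, the point $x_\star$ minimizes the penalized objective over $\R^d$, and projecting the output does not increase its error. We then measure lengths in units of $D$ and values, including $\sigma$, in units of $2LD$. From here through Lemma~\ref{lem:cov}, the components are thus $1$-Lipschitz, $x_\star$ is a global minimizer and $\norm{x_0-x_\star}\le1$.

Let $\ell=C_0\log(2T)$, where $C_0$ is a large numerical constant, and set
\begin{align}\label{params}
s=\frac1d,\quad \rho=d\ell^2,\quad \lambda=\frac1{\rho\sqrt\ell},\quad M=(s+\sigma)\sqrt\ell,\quad \beta=\ell^{3/2}\sqrt{\frac dT},\quad \eta=\frac\beta M.
\end{align}
If $\beta>1$, we return $x_0$. Otherwise $d\ell^3\le T$, so in particular $\rho\le T$, and we run Algorithm~\ref{alg}.

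\begin{algorithm}[ht]
\caption{Two-point Newton method}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0$, $T$ and the parameters (\ref{params}); set $\Sigma_0=s^2I$
\For{$t=0,\dots,T-1$}
\State $A_t=\Sigma_t^{1/2}$; draw $w_t,w_t'\sim N(0,I)$ independently
\State call the oracle at $x_t+A_tw_t$ and $x_t+A_tw_t'$; let $Y_t$ be the first value minus the second
\State $\bar Y_t=Y_t\,\mathbf 1\{|Y_t|\le M,\ \norm{w_t}^2\le d\ell\}$
\State $\hat g_t=\bar Y_tw_t$, \quad $\hat H_t=\bar Y_t(w_tw_t^\top-I)$, \quad $V_t=\eta\lambda\hat H_t$
\State $x_{t+1}=x_t-\eta A_t\hat g_t$, \quad $\Sigma_{t+1}=A_t(I-V_t)A_t$
\EndFor
\State \textbf{Output:} $\Pi_\X\big(T^{-1}\sum_{t<T}x_t\big)$
\end{algorithmic}
\end{algorithm}

The truncation gives $\norm{V_t}\le\beta\lambda d\ell\le\ell^{-3/2}\le1/2$, so every $\Sigma_t$ is positive definite.

\section{The Complexity Analysis}\label{sec:upper}

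We show that Algorithm~\ref{alg} tolerates a noise level that does not decrease with $T$. The proofs are in Appendix~\ref{app:upper}. Let $\E_t$ denote expectation given the first $t$ iterations. For $w\sim N(0,I)$ and $h_t(w)=f(x_t+A_tw)$, define
\[
g_t=\E_w[h_t(w)w]\qquad\text{and}\qquad H_t=\E_w[h_t(w)(ww^\top-I)].
\]
While $\Sigma_t\preceq2s^2I$, the shared sample contributes only $O(s)$ to $Y_t$. Independent errors of size $s$ therefore cost only a constant factor.

\begin{lemma}\label{lem:est}
If $\Sigma_t\preceq2s^2I$, then
\[
\norm{\E_t\hat g_t-g_t}+\norm{\E_t\hat H_t-H_t}\le MT^{-3},\qquad
\eta^2\E_t\norm{\hat g_t}^2\le d\beta^2,\qquad
\E_tV_t^2\preceq2d\beta^2\lambda^2I.
\]
\end{lemma}

The next inequality takes the place of the surrogate loss used in \cite{bel,lg}.

\begin{lemma}\label{lem:curv}
Let $h$ be convex and $M$-Lipschitz, and put $g=\E[h(w)w]$ and $H=\E[h(w)(ww^\top-I)]$. Then $H\succeq0$, and every $z$ with $\norm z\le\rho$ satisfies
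\[
\lambda z^\top Hz-2\ip gz-3\tr H\le-2\big(h(0)-h(-z)\big)+M/T.
\]
\end{lemma}

With $\nu=s^2e^{-\ell}$, we use the potential
\[
\Psi_t=\norm{x_t-x_\star}^2_{\Sigma_t^{-1}}+\frac3\lambda\Big(\log\det(\Sigma_t/\nu)+\nu\tr\Sigma_t^{-1}\Big).
\]
It is nonnegative, because $\log a+1/a\ge1/(2a)$ for $a>0$. Let $\tau$ be the first $t$ for which $\Psi_t>\rho^2$, or $\Sigma_t\not\preceq2s^2I$, or $t=T$.

\begin{lemma}\label{lem:drift}
On the event $\{t<\tau\}$, we have $\E_t\Psi_{t+1}\le\Psi_t-2\eta(f(x_t)-f(x_\star))+30d\beta^2$.
\end{lemma}

\begin{lemma}\label{lem:cov}
With probability at least $19/20$, we have $\Sigma_\tau\preceq2s^2I$.
\end{lemma}

These lemmas give the following bound, stated in the original units.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{a:domain}--\ref{a:oracle}, for all $d,T\ge1$ and $\sigma\ge0$, the output $\hat x$ of the method of Section~\ref{sec:alg} satisfies, with probability at least $9/10$,
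\[
f(\hat x)-f(x_\star)\le C\log^3(2T)\,\frac{\sqrt d\,LD+d^{3/2}\sigma}{\sqrt T}.
\]
\end{theorem}

\section{The Lower Bound}\label{sec:lower}

We now prove that no algorithm tolerates substantially more noise. The proofs are in Appendix~\ref{app:lower}. Let $n=\lfloor d/2\rfloor\ge8$. We write points as $z=(x,y)\in\R^n\times\R^n$ and ignore the last coordinate when $d$ is odd. After rescaling, we may take $L=9$ and $\X=\{\norm z\le3\}$.

The unknown parameter is a matrix $\Theta\in\R^{(n+1)\times n}$ with $\norm\Theta\le4$. Its first $n$ rows form a matrix $W$, and its last row is $u^\top$. For $0<\gamma\le\kappa\le1$, define
\begin{align*}
R(z)&=\big(\kappa(y-Wx),\ \gamma(1-\ip ux),\ \gamma x\big),\qquad N(z)=\norm{R(z)},\qquad b(z)=\kappa(7\norm z-22),\\
f_\Theta(z)&=\max_{0\le\alpha\le1}\Big\{\alpha N(z)+(1-\alpha)b(z)-\frac{\kappa\alpha^2}2\Big\}.
\end{align*}
The components are
\[
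F(z;\xi)=f_\Theta(z)+\ip\zeta z+\zeta_0,\qquad \xi=(\zeta,\zeta_0).
\]
The $2n$ coordinates of $\zeta$ have density $\sqrt n\cos^2(\pi\sqrt n\,t/2)$ on $|t|\le n^{-1/2}$. The offset $\zeta_0$ is $N(0,\Lambda^2)$ for a large $\Lambda$, and the errors $e,e'$ are $N(0,\sigma^2)$. All these variables are independent.

The idea of hiding a target $u$ behind an unknown map $W$ is due to Rajaraman and Han \cite{rh}. The following heuristic explains the role of our two noise sources. An algorithm that does not know $W$ sees $u$ clearly only for $\norm x\lesssim\gamma/\kappa$. The independent errors then make it spend $n^2\sigma^2\kappa^2/\gamma^4$ calls to learn $u$. It can try to learn $W$ from long differences instead. But the noise $\ip\zeta{z-z'}$ grows with their length, so this takes $n^2/\kappa^2$ calls. For $\kappa^2=\gamma^2/\sigma$, both costs equal $n^2\sigma/\gamma^2$.

\begin{lemma}\label{lem:inst}
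The components are convex and $9$-Lipschitz. The function $f_\Theta$ has a global minimizer in $\X$, and it equals $b$ wherever $\norm z\ge23$. If $x$ is a multiple of a unit vector $v$, then
\[
f_\Theta(x,y)-\min f_\Theta\ge\frac\gamma{141}\norm{u-\ip uvv}^2.
\]
\end{lemma}

For a pair $z,z'$, put $\delta=\norm{z-z'}$ and $m(\Theta)=f_\Theta(z)-f_\Theta(z')$. The difference of the two answers is
\[
Y=m(\Theta)+\omega,\qquad\text{where}\quad\omega=\ip\zeta{z-z'}+e-e'.
\]
A \emph{difference algorithm} is one that observes only $Y$ and always chooses $\norm z\le23$.

\begin{lemma}\label{lem:reduce}
If $\Lambda$ is large enough in terms of $T$ and $\sigma$, then every algorithm with $T$ calls can be simulated by a difference algorithm with $T$ calls, up to total variation $1/10$ for every $\Theta$. Moreover, $\omega$ has a smooth positive density $\varphi$, whose Fisher information satisfies
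\[
\mathcal I\triangleq\int\frac{(\varphi')^2}{\varphi}\le\min\Big\{\frac1{2\sigma^2},\ \frac{\pi^2n}{\delta^2}\Big\}.
\]
\end{lemma}

To use the second bound on $\mathcal I$, we need the sensitivity of $m$ to be proportional to $\delta$.

\begin{lemma}\label{lem:sens}
Let $\norm z\le23$ and $J\succeq n^2I$. Put $\psi(z)=\norm x_{J^{-1}}/\norm{y-Wx}$, with $\psi(z)=0$ if $x=0$. Then
\begin{align*}
\norm{(\nabla_Wm)J^{-1/2}}_F&\le C\kappa\min\{1,\delta\}\Big(\frac1n+\psi(z)\Big),\\
\norm{\nabla_um}_{J^{-1}}&\le C\min\Big\{\frac{\kappa\delta}n,\ \frac{\gamma^2}\kappa\big(\psi(z)+\psi(z')\big)\Big\}.
\end{align*}
\end{lemma}

Fix a deterministic difference algorithm, and draw $\Theta$ from the prior
\[
p_0(\Theta)\propto\chi(\Theta)^2\exp(-n\norm\Theta_F^2/2),\qquad\chi(\Theta)=\min\{1,(4-\norm\Theta)_+\}.
\]
Let $p_t$ be the posterior density after $t$ calls, and let $\E_t$ denote expectation given these calls. With $S_t^W=\nabla_W\log p_t$ and $S_t^u=\nabla_u\log p_t$, define the $n\times n$ matrix
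\[
J_t=n^2I+\E_t\big[(S_t^W)^\top S_t^W+n\,S_t^u(S_t^u)^\top\big].
\]
Posterior Fisher matrices of this kind are also used in \cite{rh}, together with a Sobolev inequality and a bound on their trace. In our setting, a short difference taken near the graph of $W$ can add much more to the trace than a typical call, because $\norm{y-Wx}$ appears in the denominator of $\psi$. Hardy's inequality shows that the algorithm can get near the graph only in directions where $J_t$ is already large. We therefore control the logarithm of the determinant.

\begin{proposition}\label{prop:logdet}
We have $\E\log\det(J_T/n^2)\le C(n+T\Gamma/n^2)$, where
\[
\Gamma=\kappa^2\min\{n,\sigma^{-2}\}+\min\Big\{n^2\kappa^2,\ \frac{n\gamma^4}{\kappa^2\sigma^2}\Big\}.
\]
\end{proposition}

If $T\Gamma=O(n^3)$, then $u$ remains uncertain in at least half of the directions. Choosing $\kappa$ and $\gamma$ yields our main result.

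\begin{theorem}\label{thm:lower}
Let $d\ge16$, $T\ge1$ and $\sigma>0$, and put $\bar\sigma=\sigma/(LD)$. Then
\[
\Err(T,\sigma)\ge c\,LD\min\Bigg\{1,\ \sqrt{\frac dT}+\min\bigg\{\frac{\sqrt{d\bar\sigma}}{T^{1/4}},\ \frac{d\sqrt{\bar\sigma}+d^{5/4}\bar\sigma}{\sqrt T}\bigg\}\Bigg\}.
\]
The bound holds already for Gaussian errors. It also holds for $\X=\R^d$ under Assumption~\ref{a:domain}.
\end{theorem}

For $\bar\sigma$ of order one, this is the rate of \cite{rh}. The new content is the dependence on $\sqrt{\bar\sigma}$ for small noise. Together with the upper bounds, it locates the threshold.

\begin{theorem}\label{thm:threshold}
Let $T\ge d\ge16$ and $\sigma>0$, and let $\sigma_\star$ be as in (\ref{headline}). Then
\[
c\min\Big\{LD,\ \epsilon_T\sqrt{1+\sigma/\sigma_\star}\Big\}\le\Err(T,\sigma)\le C\log^3(2T)\,\epsilon_T\,(1+\sigma/\sigma_\star).
\]
If in addition $T\le d^2+d^3\bar\sigma^2$, then, with no logarithmic loss,
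\[
\Err(T,\sigma)\asymp\min\Big\{LD,\ \epsilon_T+\sqrt{d\sigma LD}\,T^{-1/4}\Big\}.
\]
\end{theorem}

\begin{remark}
For $d\le T\le d^2$, POEM with $r_\epsilon=D$ has error $O(\epsilon_T)$ whenever $\sigma\le\sigma_\star$, without knowing $L$ or $\sigma$. In this range, no choice of smoothing parameter, estimator or update improves its tolerance by more than a constant factor, as long as the target error is below $cLD$.
\end{remark}

\begin{remark}
No bound of the form $\tilde O(\epsilon_T+d^a\sigma/\sqrt T)$ with $a<3/2$ can replace Theorem~\ref{thm:upper}. Indeed, we may assume $a\ge1$ and take $T=d^3$ and $\bar\sigma=d^{1/2-a}$. Such a bound would give $\tilde O(\epsilon_T)$, whereas Theorem~\ref{thm:lower} gives $\Omega(d^{(3-2a)/4}\epsilon_T)$. By contrast, an exponent below $3/2$ is attainable for one-point feedback with bounded second moment \cite{obozov}.
\end{remark}

\section{Conclusion}

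For Lipschitz convex components on a ball and $T\ge d\ge16$, we have shown that the optimal two-point rate survives independent noise up to the level $LD/\min\{d,\sqrt T\}$, and not beyond it, up to logarithmic factors. The tolerance of POEM is optimal until $T$ reaches $d^2$. After that, learning the shape of the smoothing distribution improves on the level $LD/\sqrt T$ by the factor $\sqrt T/d$.

Two questions remain. When $\sigma>LD/d$ and $T>d^2+d^3\bar\sigma^2$, our bounds on the error itself differ by a factor of up to $d^{1/4}$, apart from logarithms. We have also not made Algorithm~\ref{alg} parameter-free.

\appendix

\section{Some Basic Results}\label{app:basic}

\begin{lemma}[\cite{blm,vershynin}]\label{lem:gauss}
Let $w\sim N(0,I_d)$.
\begin{enumerate}
\item[(a)] If $h$ is $K$-Lipschitz, then $\E\exp(t(h(w)-\E h(w)))\le\exp(K^2t^2/2)$ for all $t$.
\item[(b)] $\PP(\norm w^2>d\ell)\le2e^{-\ell/4}$, and $\E(ww^\top-I)^2=(d+1)I$.
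\item[(c)] A $k\times n$ matrix with independent $N(0,1)$ entries has expected operator norm at most $\sqrt k+\sqrt n$.
\end{enumerate}
\end{lemma}

The tail bound in (b) follows from $\E e^{\norm w^2/(4d)}\le\E e^{w_1^2/4}=\sqrt2$.

\begin{lemma}[{\cite[Theorem 1.2]{tropp}}]\label{lem:freedman}
Let $X_t$ be a finite sequence of symmetric $d\times d$ martingale differences. Suppose that $\norm{X_t}\le K$ and $\norm{\sum_t\E_tX_t^2}\le v$ almost surely. Then, for $a>0$,
\[
\PP\Big(\lambda_{\max}\Big(\sum_tX_t\Big)\ge a\Big)\le d\exp\Big(-\frac{a^2/2}{v+Ka/3}\Big).
\]
\end{lemma}

We use the classical inequality of Hardy in the following form.

\begin{lemma}\label{lem:hardy}
Let $\theta$ have a Lipschitz, compactly supported density $p$ on a Euclidean space, and let $S=\nabla\log p(\theta)$ be square integrable. Let $r$ be an affine map into $\R^k$, where $k\ge3$. Let $B$ be a linear map with $r(\theta+Bh)=r(\theta)+h$ for all $\theta$ and $h\in\R^k$. Then
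\[
\E\norm{r(\theta)}^{-2}\le\frac{\E\norm{B^*S}^2}{(k-2)^2}.
\]
\end{lemma}
\begin{proof}
For $a>0$, the vector field $\Phi=Br/(\norm r^2+a)$ satisfies
\[
\operatorname{div}\Phi=\frac k{\norm r^2+a}-\frac{2\norm r^2}{(\norm r^2+a)^2}\ge\frac{k-2}{\norm r^2+a}.
\]
Put $q=\E(\norm r^2+a)^{-1}$. Integration by parts and the Cauchy--Schwarz inequality give
\[
(k-2)q\le\E\operatorname{div}\Phi=-\E\ip S\Phi\le\big(q\,\E\norm{B^*S}^2\big)^{1/2}.
\]
Solve for $q$ and let $a$ decrease to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sphere}]
The step sizes $\eta_t=D/\sqrt{G_t}$ do not increase. Telescoping the projection inequality therefore gives
\[
\sum_{t<T}\ip{g_t}{x_t-x_\star}\le\frac{D^2}{2\eta_{T-1}}+\frac12\sum_{t<T}\eta_t\norm{g_t}^2\le\frac32D\sqrt{G_{T-1}},
\]
where steps with $G_t=0$ are skipped. The errors do not change the conditional mean of $g_t$, and they add at most $d^2\sigma^2/(2\mu_t^2)$ to its second moment. By Lemma~\ref{lem:shamir} and Jensen's inequality,
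\[
\E f(\bar x)-f(x_\star)\le\frac{3D}{2T}\Big(CL^2dT+\sum_{t<T}\frac{d^2\sigma^2}{2\mu_t^2}\Big)^{1/2}+\frac{2L}T\sum_{t<T}\mu_t.
\]
Substituting the two choices of $\mu_t$ proves the claims.
\end{proof}

\section{The Proofs for Section \ref{sec:upper}}\label{app:upper}

We repeatedly use that $d\le\rho\le T$, that $\lambda\rho\le1$, and that $e^{-\ell}=(2T)^{-C_0}$ with $C_0$ large.

\subsection{Proof of Lemma \ref{lem:est}}
\begin{proof}
Condition on the past and drop the index $t$. For fixed $\xi$, the difference $F(x+Aw;\xi)-F(x+Aw';\xi)$ is a centered, $2s$-Lipschitz function of $(w,w')$. By Lemma~\ref{lem:gauss}(a) and Assumption~\ref{a:oracle}, $Y$ is sub-Gaussian with variance proxy $4s^2+2\sigma^2\le4M^2/\ell$. Together with Lemma~\ref{lem:gauss}(b), this shows that truncation occurs with probability at most $4e^{-\ell/8}$.

Since $\E[Y\mid w,w']=h(w)-h(w')$ and $w'$ is independent of $w$, we have $\E[Yw]=g$ and $\E[Y(ww^\top-I)]=H$. H\"older's inequality with exponents $4,4,2$ bounds the sum of the two truncation biases by $CMde^{-\ell/16}\le MT^{-3}$. The other two claims follow from $\eta|\bar Y|\le\beta$, $\E\norm w^2=d$ and Lemma~\ref{lem:gauss}(b).
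\end{proof}

\subsection{Proof of Lemma \ref{lem:curv}}
\begin{proof}
Convolution with a narrow Gaussian approximates $h$ uniformly and preserves convexity and the Lipschitz constant. We may therefore assume that $h$ is smooth with bounded Hessian $Q(w)\succeq0$. Gaussian integration by parts gives $g=\E\nabla h(w)$ and $H=\E[\nabla h(w)w^\top]=\E Q(w)\succeq0$. Define
\[
B_z(w)=h(-z)-h(w)+\ip{\nabla h(w)}{w+z}.
\]
Convexity and the Lipschitz bound give $0\le B_z(w)\le2M\norm{w+z}$, and $\nabla B_z(w)=Q(w)(w+z)$. Integrating by parts again,
\[
\E[B_z\ip wz]=\E[z^\top Q(w+z)],\qquad \E[B_0(\norm w^2-d)]=\E[w^\top Qw].
\]
We have $2z^\top Q(w+z)+w^\top Qw=z^\top Qz+(w+z)^\top Q(w+z)\ge z^\top Qz$. Since $B_0\ge0$, it follows that
\[
\lambda z^\top Hz\le2\E[B_z\,\lambda\ip wz]+\E[B_0\,\lambda\norm w^2].
\]
Each of the multipliers $\lambda\ip wz$ and $\lambda\norm w^2$ has fourth moment at most $C$ and exceeds one with probability at most $2e^{-\ell/4}$. The fourth moments of $B_z$ and $B_0$ are at most $(CM\rho)^4$. We bound each multiplier by one where possible and apply H\"older's inequality elsewhere. This gives
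\[
\lambda z^\top Hz\le2\E B_z+\E B_0+CM\rho e^{-\ell/8}\le2\E B_z+\E B_0+M/T.
\]
Finally, $\E h(w)\ge h(0)$ implies $\E B_z\le h(-z)-h(0)+\tr H+\ip gz$ and $\E B_0\le\tr H$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:drift}}
\begin{proof}
Drop the index $t$. Put $z=A^{-1}(x-x_\star)$, $P=(3\nu/\lambda)\Sigma^{-1}$ and $Q=(I-V)^{-1}$. The inequality $\log a+1/a\ge1/(2a)$ gives $\norm z^2+\frac12\tr P\le\Psi_t\le\rho^2$. Since $\norm V\le1/2$, we have $Q\preceq I+V+2V^2$ and $\norm Q\le2$. Using also $Q=I+QV$, we get
\begin{align*}
\norm{x_{t+1}-x_\star}^2_{\Sigma_{t+1}^{-1}}
&=z^\top Qz-2\eta\ip{\hat g}z-2\eta\hat g^\top QVz+\eta^2\hat g^\top Q\hat g\\
&\le\norm z^2+z^\top Vz-2\eta\ip{\hat g}z+4\norm{Vz}^2+4\eta^2\norm{\hat g}^2.
\end{align*}
Moreover, $\log\det\Sigma_{t+1}\le\log\det\Sigma-\tr V$ and $(3\nu/\lambda)\tr\Sigma_{t+1}^{-1}=\tr(QP)$. Hence
\begin{align*}
\Psi_{t+1}-\Psi_t\le{}&\eta\big[\lambda z^\top\hat Hz-2\ip{\hat g}z-3\tr\hat H+\lambda\tr(\hat HP)\big]\\
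&+4\norm{Vz}^2+4\eta^2\norm{\hat g}^2+2\tr(V^2P).
\end{align*}
By Lemma~\ref{lem:est}, the second line has expectation at most $16d\beta^2\lambda^2\rho^2+4d\beta^2\le20d\beta^2$. Replacing $(\hat g,\hat H)$ by $(g,H)$ changes the expectation of the first line by at most
\[
\eta MT^{-3}(\lambda\rho^2+2\rho+3d+2\lambda\rho^2)\le8\beta/T.
\]
The function $h$ is $M$-Lipschitz, with $h(0)=f(x)$ and $h(-z)=f(x_\star)$. By Lemma~\ref{lem:curv}, the first three terms in the bracket then contribute at most $-2\eta(f(x)-f(x_\star))+\beta/T$. For the fourth, the identity $H=\E[A\nabla f(x+Aw)w^\top]$ gives
\[
\lambda\tr(HP)=3\nu\,\E\ip{\nabla f(x+Aw)}{A^{-1}w}\le3\nu\sqrt{\tr\Sigma^{-1}}=\sqrt{3\nu\lambda\tr P}\le3s\rho e^{-\ell/2}\le M/T.
\]
The remainders add up to at most $20d\beta^2+10\beta/T\le30d\beta^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cov}}
\begin{proof}
We have $\Sigma_{t+1}-\Sigma_t=-A_tV_tA_t$. On $\{t<\tau\}$, Lemma~\ref{lem:est} and $H_t\succeq0$ bound its conditional mean by $\beta\lambda T^{-3}\Sigma_t\preceq s^2I/(2T)$. Thus
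\[
\Sigma_\tau\preceq\tfrac32s^2I+\sum_{t<T}X_t,\qquad\text{where}\quad X_t=-A_t(V_t-\E_tV_t)A_t\,\mathbf 1\{t<\tau\}.
\]
Here $\norm{X_t}\le4s^2\ell^{-3/2}$. On $\{t<\tau\}$ we also have $\E_tX_t^2\preceq\E_t[A_tV_t\Sigma_tV_tA_t]\preceq8s^4d\beta^2\lambda^2I$, and $Td\beta^2\lambda^2=\ell^{-2}$. Lemma~\ref{lem:freedman} with $a=s^2/2$ bounds the failure probability by $d\exp(-c\ell^{3/2})\le1/20$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
If $\beta>1$, then $x_0$ has error at most $LD\le\ell^{3/2}\epsilon_T$. Otherwise, we work in the normalized units, where $\Psi_0\le d^2+3d(\ell+1)/\lambda\le7d^2\ell^{7/2}$. Summing Lemma~\ref{lem:drift} gives
\[
\E\Big[\Psi_\tau+2\eta\sum_{t<\tau}\big(f(x_t)-f(x_\star)\big)\Big]\le7d^2\ell^{7/2}+30d^2\ell^3\le\frac{\rho^2}{20}.
\]
All terms in the bracket are nonnegative. By Markov's inequality and Lemma~\ref{lem:cov}, with probability at least $9/10$ the bracket is at most $\rho^2$ and $\Sigma_\tau\preceq2s^2I$. On this event $\tau=T$, and convexity gives
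\[
f\Big(\frac1T\sum_{t<T}x_t\Big)-f(x_\star)\le\frac{\rho^2}{2\eta T}=\frac{\ell^3(\sqrt d+d^{3/2}\sigma)}{2\sqrt T}.
\]
Projecting onto $\X$ and restoring the units completes the proof.
\end{proof}

\section{The Proofs for Section \ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma \ref{lem:inst}}
\begin{proof}
The map $R$ is affine, and
\[
\norm{R(z)-R(z')}\le\kappa\big(\norm{y-y'}+5\norm{x-x'}\big)\le6\kappa\norm{z-z'}.
\]
So $f_\Theta$ is a maximum of convex $7\kappa$-Lipschitz functions. Since $\norm\zeta\le\sqrt2$, the components are convex and $9$-Lipschitz.

The maximizing $\alpha$, which we denote by $\alpha(z)$, is $(N(z)-b(z))/\kappa$ clipped to $[0,1]$. It is $13$-Lipschitz in $z$. As $N(z)\le\kappa(1+6\norm z)$, we have $\alpha(z)=0$ and $f_\Theta(z)=b(z)$ for $\norm z\ge23$. For $\norm z\le3$ we have $b(z)\le-\kappa$, so $\alpha(z)=1$. Thus $f_\Theta\ge N-\kappa/2$ everywhere, with equality on $\X$.

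If $x=tv$ and $a=\ip uv$, then
\begin{align}\label{Nlower}
N(z)\ge\gamma\sqrt{(1-ta)^2+t^2}\ge\frac\gamma{\sqrt{1+a^2}}\ge\frac\gamma{\sqrt{1+\norm u^2}}\ge\frac\gamma5.
\end{align}
The value $\gamma/\sqrt{1+\norm u^2}$ is attained at $x=u/(1+\norm u^2)$ and $y=Wx$. This point has norm at most $\sqrt{17}/2<3$, so it is a global minimizer of $f_\Theta$. Finally, $t\mapsto(1+t)^{-1/2}$ has derivative at most $-1/141$ on $[0,16]$. The gap at $z$ is therefore at least $\gamma(\norm u^2-a^2)/141$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:reduce}}
\begin{proof}
Label each pair so that $\norm z\le\norm{z'}$. If $\norm z>23$, the law of the answer does not depend on $\Theta$. The simulator generates it and makes a dummy call at $z=z'=0$.

Otherwise, the answer is equivalent to $(Y,\zeta_0+a)$, where $a=f_\Theta(z)+\ip\zeta z+e$ and $\E|a|\le C+\sigma$. The pair $(Y,a)$ is independent of $\zeta_0$. Replacing $\zeta_0+a$ by a fresh $N(0,\Lambda^2)$ variable therefore changes the law of the answer by at most $\E|a|/\Lambda$ in total variation. We couple the calls one at a time and take $\Lambda=10T(C+\sigma)$.

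The density $\varphi$ is a Gaussian convolution, so it is smooth and positive. Let $q$ be the density of $\zeta$. Integrating by parts in $e-e'$, or in $\zeta$ when $\delta>0$, gives
\[
\frac{\varphi'}\varphi(\omega)=\E\Big[-\frac{e-e'}{2\sigma^2}\,\Big|\,\omega\Big]=\E\Big[\frac{\ip{\nabla\log q(\zeta)}{z-z'}}{\delta^2}\,\Big|\,\omega\Big].
\]
The coordinates of $\nabla\log q(\zeta)$ are independent and centered, with variance $\pi^2n$. Jensen's inequality yields both bounds on $\mathcal I$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sens}}
\begin{proof}
The function $f_\Theta$ is a continuously differentiable function of $N$, with derivative $\alpha(z)$, and $N>0$. Write $U=\alpha R/N=(U_1,U_2,U_3)$, with the same blocks as $R$. Then
\[
\nabla_Wf_\Theta(z)=-\kappa U_1(z)x^\top,\qquad\nabla_uf_\Theta(z)=-\gamma U_2(z)x.
\]
We have $\norm U\le1$, and $U$ vanishes outside the ball of radius $23$. Nonzero vectors satisfy $\norm{a/\norm a-a'/\norm{a'}}\le2\norm{a-a'}/\norm a$, so
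\[
\norm{U(z)-U(z')}\le\Big(13+\frac{12\kappa}{N(z)}\Big)\delta.
\]
For $i=1,2$, let
\[
\Delta_i=U_i(z)x^\top-U_i(z')x'^\top=\big(U_i(z)-U_i(z')\big)x^\top+U_i(z')(x-x')^\top.
\]
Then $\nabla_Wm=-\kappa\Delta_1$ and $\nabla_um=-\gamma\Delta_2^\top$. Since $\norm x_{J^{-1}}\le23/n$ and $\norm{x-x'}_{J^{-1}}\le\delta/n$,
\begin{align}\label{Delta}
\norm{\Delta_iJ^{-1/2}}_F\le\delta\Big(\frac{300}n+\frac{12\kappa\norm x_{J^{-1}}}{N(z)}\Big).
\end{align}
Bounding the two terms in the definition of $\Delta_i$ separately also gives $\norm{\Delta_iJ^{-1/2}}_F\le46/n$. The first claim follows from these two bounds and $N(z)\ge\kappa\norm{y-Wx}$.

For the second claim, (\ref{Delta}) and $N\ge\gamma/5$ from (\ref{Nlower}) give $\norm{\nabla_um}_{J^{-1}}\le C\kappa\delta/n$. Wherever $U\ne0$ we have $|1-\ip ux|\le93$, and hence $|U_2|\le93\gamma/(\kappa\norm{y-Wx})$. Applying this at both points gives $\norm{\nabla_um}_{J^{-1}}\le93(\gamma^2/\kappa)(\psi(z)+\psi(z'))$.
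\end{proof}

\subsection{Proof of Proposition \ref{prop:logdet}}
\begin{proof}
\emph{The prior.} By Lemma~\ref{lem:gauss}(c) and Markov's inequality, a matrix $\Theta$ with independent $N(0,1/n)$ entries has norm at most $3$ with probability at least $1/4$. The Gaussian expectation of $\chi^2$ is thus at least $1/4$. Since $\norm{\nabla\chi}_F\le1$ almost everywhere, we get $\E_0\norm{2\nabla\chi/\chi}_F^2\le16$. The score of the prior is $-n\Theta+2\nabla\chi/\chi$, and its support satisfies $\norm W_F^2\le16n$ and $\norm u^2\le16$. Hence $\tr J_0\le Cn^3$. The inequality of arithmetic and geometric means gives $\log\det(J_0/n^2)\le Cn$.

\emph{One call.} Given the first $t$ calls, the next pair $z,z'$ is fixed, and so are $\delta$, $m$, $\varphi$ and $\mathcal I$. Bayes' rule gives $p_{t+1}(\Theta)\propto p_t(\Theta)\varphi(Y-m(\Theta))$. Every posterior is therefore Lipschitz and compactly supported, and
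\[
\nabla\log p_{t+1}(\Theta)=\nabla\log p_t(\Theta)-\frac{\varphi'}\varphi(\omega)\,\nabla m(\Theta).
\]
Given $\Theta$ and the past, the scalar $(\varphi'/\varphi)(\omega)$ has mean zero and variance $\mathcal I$. As $\nabla m$ and $\mathcal I$ are bounded, all scores are square integrable. The cross terms vanish, and the tower property gives
\[
\E_tJ_{t+1}=J_t+\mathcal I\,\E_t\big[(\nabla_Wm)^\top\nabla_Wm+n\,\nabla_um(\nabla_um)^\top\big].
\]
By concavity of $\log\det$,
\begin{align}\label{step}
\E_t\log\det J_{t+1}-\log\det J_t\le\mathcal I\,\E_t\Big[\norm{(\nabla_Wm)J_t^{-1/2}}_F^2+n\norm{\nabla_um}^2_{J_t^{-1}}\Big].
\end{align}

\emph{Hardy's inequality.} Let $(x,y)$ be either query point, and suppose that $x\ne0$. Put $v=J_t^{-1}x$. We apply Lemma~\ref{lem:hardy} to $p_t$ and $r(\Theta)=Wx-y$. The map $B$ sends $h$ to the matrix with $W$-block $hv^\top/\ip vx$ and last row zero. Then $B^*S=S_t^Wv/\ip vx$, so
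\[
\E_t\norm{y-Wx}^{-2}\le\frac{v^\top J_tv}{(n-2)^2\ip vx^2}=\frac1{(n-2)^2\norm x^2_{J_t^{-1}}}.
\]
With $J=J_t$, both $\E_t\psi(z)^2$ and $\E_t\psi(z')^2$ are thus at most $(n-2)^{-2}$. By Lemmas \ref{lem:sens} and~\ref{lem:reduce}, the right side of (\ref{step}) is at most
\[
\frac{C\mathcal I}{n^2}\Big(\kappa^2\min\{1,\delta^2\}+n\min\Big\{\kappa^2\delta^2,\frac{\gamma^4}{\kappa^2}\Big\}\Big)\le\frac{C\Gamma}{n^2}.
\]
Summing over $t<T$ proves the proposition.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
We first show that $T\Gamma\le2n^3$ forces an error of order $\gamma$. Fix a deterministic difference algorithm with output $(\hat x,\hat y)\in\R^{2n}$. Let $v=\hat x/\norm{\hat x}$, or a fixed unit vector if $\hat x=0$. Proposition~\ref{prop:logdet} gives $\E\log\det(J_T/n^2)\le C_1n$ for a numerical constant $C_1$. Since $J_T\succeq n^2I$, Markov's inequality shows that $\log\det(J_T/n^2)\le4C_1n$ with probability at least $3/4$.

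Condition on a history with this property. At least $n/2$ eigenvalues of $J_T$ are at most $Kn^2$, where $K=e^{8C_1}$. Intersect the span of their eigenvectors with $v^\perp$, and let the columns of $O$ be an orthonormal basis of the intersection. Its dimension satisfies $k\ge n/2-1\ge\max\{3,3n/8\}$. Apply Lemma~\ref{lem:hardy} to $p_T$ and $r(\Theta)=O^\top u$, where $Bh$ changes $u$ by $Oh$ and leaves $W$ unchanged. This gives
\[
\E_T\norm{O^\top u}^{-2}\le\frac{\tr(O^\top J_TO)}{n(k-2)^2}\le\frac{Kkn}{(k-2)^2}\le24K.
\]
Hence $\norm{u-\ip uvv}^2\ge\norm{O^\top u}^2>1/(96K)$ with conditional probability at least $3/4$. By Lemma~\ref{lem:inst}, the error exceeds $c\gamma$ with probability at least $9/16$ under the prior.

Averaging over the random seed extends this to randomized difference algorithms. By Lemma~\ref{lem:reduce}, every algorithm has error above $c\gamma$ with probability at least $9/16-1/10>1/3$ for some $\Theta$. We did not require the output to lie in $\X$, so the argument also covers the unconstrained problem.

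It remains to choose $0<\gamma\le\kappa\le1$ with $T\Gamma\le2n^3$. The first choice is
\[
\kappa=\gamma=\min\{1,\sqrt{n/T}\},
\]
for which $T\Gamma\le T\kappa^2(n+n^2)\le2n^3$. For the second, put $a=\max\{\sigma,n^{-1/2}\}$ and
\[
\kappa=\min\Big\{1,\frac{an^{3/2}}{\sqrt T}\Big\},\qquad\gamma^2=\min\Big\{1,\frac{\kappa\sigma n}{\sqrt T}\Big\}.
\]
If $\kappa<1$, then $\sigma n/\sqrt T\le\kappa$, so $\gamma\le\kappa$ in all cases. Moreover,
\[
T\Gamma\le\frac{T\kappa^2}{a^2}+\frac{Tn\gamma^4}{\kappa^2\sigma^2}\le2n^3
\qquad\text{and}\qquad
\gamma^2=\min\Big\{1,\ \frac{\sigma n}{\sqrt T},\ \frac{\max\{\sigma n^2,\sigma^2n^{5/2}\}}T\Big\}.
\]
We take the larger of the two values of $\gamma$.

For general $L$ and $D$, we use the components $(LD/54)F(6z/D;\xi)$. They are $L$-Lipschitz, the domain has diameter $D$, and the noise level $\sigma$ corresponds to the normalized level $54\bar\sigma$. Since $n\ge d/3$, the theorem follows.
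\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower} and the identity
\[
\min\Big\{\frac{\sqrt{d\bar\sigma}}{T^{1/4}},\ \frac{d\sqrt{\bar\sigma}}{\sqrt T}\Big\}=\sqrt{\frac dT}\,\sqrt{\frac\sigma{\sigma_\star}}.
\]
For $T\ge d^2$, the upper bound is Theorem~\ref{thm:upper}. For $T\le d^2$, we have $\sqrt d\,\sigma=\epsilon_T\sigma/\sigma_\star$, so it follows from the first part of Proposition~\ref{prop:sphere} and Markov's inequality.

If $T\le d^2+d^3\bar\sigma^2$, then $T^{1/4}\le\sqrt d+d^{3/4}\sqrt{\bar\sigma}$. The inner minimum in Theorem~\ref{thm:lower} is then $\sqrt{d\bar\sigma}/T^{1/4}$. This is matched by the second part of Proposition~\ref{prop:sphere}, together with Markov's inequality and the trivial bound $LD$.
\end{proof}

\end{document}
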